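# When is linear classification with missing data Bayes optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear classifiers are applied to incomplete inputs either after an imputation, or pattern by pattern (P-b-P), with one classifier for each set of missing entries. Both strategies misspecify the logistic model, but their decision frontiers may still be correct. We determine the input distributions for which this happens, with data Missing Completely At Random. For light-tailed inputs with full support, we list all distributions under which P-b-P reaches the Bayes risk in every logistic and probit model. If the dimension is at least three and the covariance is not block diagonal, these are exactly the elliptical distributions. In dimension at least four, for almost every covariance, the logistic link alone forces ellipticity, whatever the support. We also characterize the optimality of constant, affine and arbitrary imputations. It follows that, outside two explicit families with independent blocks, the $2^d$ classifiers of P-b-P are optimal only when one classifier after an affine imputation already is. Finally, class probabilities remain well specified only for the probit link with Gaussian inputs.

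## 1 Introduction

A classifier deployed on real data must often decide from an incomplete input. Even when entries are Missing Completely At Random (MCAR; Rubin, 1976), knowing the complete-data model is not enough, since the best decision depends on the law of the missing entries given the observed ones. Practitioners usually keep a linear model anyway. They either impute the inputs first, or fit one model per missing pattern.

**Regression** For linear regression, the Bayes predictor is linear on each pattern under Gaussian assumptions (Le Morvan et al., 2020), and P-b-P estimators have finite-sample guarantees (Ayme et al., 2022). Almost every imputation is Bayes optimal if a nonparametric learner follows it (Le Morvan et al., 2021). This result does not apply when the second stage is linear.

**Classification** Reyero Lobo, Ayme, Boyer and Scornet (2024) show that, with independent inputs, a logistic model does not survive the removal of a relevant variable. In linear discriminant analysis (LDA), they show that P-b-P is Bayes optimal, while constant imputation requires a diagonal covariance. They end by asking whether the decision frontier can be accurate in the logistic model although the probabilities are wrong.

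Later work treats particular inputs. Verchand and Montanari (2024) study imputation for high-dimensional designs with i.i.d. entries. For Gaussian pattern mixtures, Muller, Scornet and Josse (2025) prove that the probit model is preserved and that the logistic model is nearly preserved. They ask in which settings P-b-P is effective. Ray Choudhury et al. (2026) estimate the complete-data coefficients without modelling the inputs, which does not yield a classifier for incomplete inputs. We know of no earlier necessary and sufficient condition on the input law for the optimality of either strategy.

**Characterizations of distributions** Linearity of regression along *all* directions characterizes elliptical laws (Hardin, 1982; Eaton, 1986). Gaussian laws are characterized by the independence of linear forms (Darmois, 1953; Skitovich, 1953), by conditional symmetry (Heyde, 1970), and by linear conditional medians under Gaussian noise (Barnes et al., 2024). Our problem differs in that missing data provide only finitely many conditionings, and no independence is assumed.

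**Contributions** We characterize the input laws under which a strategy is valid for every value of the coefficients.

- Class probabilities are preserved only in the Gaussian probit model (Theorem 3.1). This is the MCAR converse of the result of Muller et al. (2025).
- Our main result lists all laws under which P-b-P is Bayes optimal (Theorem 3.2). It holds for every covariance and uses the logistic and probit links together.
- For almost every covariance, the logistic link alone suffices, and discrete inputs are covered (Theorem 3.5).
- We characterize optimal imputations (Theorem 4.1). For generic analytic densities, nonlinear imputations do not enlarge the favorable class (Theorem 4.2).
- For elliptical inputs, an LDA-type rule learns the Bayes classifier without knowing the link (Proposition 4.3).

## 2 Preliminaries on classification with missing values

**Missing data** Let $d\ge2$, $X\in\mathbb R^d$ and $Y\in\{-1,1\}$. The pattern $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and we observe $Z=(X_{\mathrm{obs}(M)},M)$. The risk of a classifier is $\mathcal R(h)=\mathbb P(Y\ne h(Z))$. Its minimum $\mathcal R^\star$ is reached by $\operatorname{sign}\mathbb E[Y|Z]$, with $\operatorname{sign}(0)=1$.

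**Assumption 1 (MCAR).** $M$ is independent of $(X,Y)$, and every pattern has positive probability.

**Linear models** A *link* is an odd, increasing bijection $\psi:\mathbb R\to(-1,1)$. The associated models are
$$\mathbb E[Y|X]=\psi(\beta_0+\beta^\top X),\qquad(\beta_0,\beta)\in\mathbb R^{d+1}.$$
Rescaling the argument of $\psi$ does not change this family. Up to such a rescaling, the logistic link is $\tanh$ and the probit link is $\operatorname{erf}$.

A P-b-P classifier has the form $\sum_m\operatorname{sign}(\ell_m(X_{\mathrm{obs}(m)}))\mathbf 1_{M=m}$, with each $\ell_m$ affine. Given the law of $X$, we say that **P-b-P is optimal for $\psi$** if, for every $(\beta_0,\beta)$, the infimum of $\mathcal R$ over these classifiers is $\mathcal R^\star$. Otherwise, some model has a positive excess risk that no sample size or training method can remove.

**Assumption 2 (Light tails).** $\mathbb E e^{\delta\|X\|}<\infty$ for some $\delta>0$, and the covariance $\Sigma$ of $X$ is invertible.

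**Assumption 3 (Full support).** The support of $X$ is $\mathbb R^d$.

**Geometry of the patterns** Let $\mu=\mathbb EX$ and $W=\Sigma^{-1/2}(X-\mu)$. A *symmetry* is an orthogonal map preserving the law of $W$. The vector $X$ is *elliptical* if all orthogonal maps are symmetries.

Let $u_j$ be the unit vector along $\Sigma^{-1/2}e_j$. For $J\subset[d]$, set
$$V_J=\operatorname{span}(u_j:j\in J),\qquad c_J=I-2P_J,\qquad \xi_J=(I-P_J)W,$$
where $P_J$ is the orthogonal projection onto $V_J$. We write $c_j=c_{\{j\}}$. When the entries in $J$ are missing, the observed vector is an invertible affine function of $\xi_J$.

Join $i$ and $j$ when $u_i^\top u_j\neq0$, that is, when $(\Sigma^{-1})_{ij}\ne0$. The connected components of this graph are called *blocks*. They give the finest block-diagonal form of $\Sigma$, and $V_C=\mathbb R^C$ for each block $C$.

The *$\psi$-centre* of a real random variable $U$ is the unique $\zeta$ such that $\mathbb E\psi(U-\zeta)=0$.

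**Lemma 2.1.** *Grant Assumptions 1 and 2. P-b-P is optimal for $\psi$ if and only if, for all $J$ and $v\in V_J$, the $\psi$-centre of $v^\top W$ given $\xi_J$ is almost surely an affine function of $\xi_J$.*

## 3 Pattern-by-pattern strategies

### 3.1 Class probabilities

We first ask when the whole model carries over to incomplete inputs.

**Theorem 3.1 (Models closed under missingness).** *Grant Assumptions 1–3 and let $\psi$ be a link. The function $\psi^{-1}(\mathbb E[Y|X_{\mathrm{obs}(m)}])$ is affine for all $m$ and all $(\beta_0,\beta)$ if and only if $\psi$ is a probit link and $X$ is Gaussian.*

Thus no dependence structure between the inputs makes the logistic family closed under missingness. Particular coefficients may still be preserved: this happens in LDA, where $\beta$ is tied to the law of $X$.

### 3.2 Bayes optimality

Decision frontiers remain linear under more distributions. Consider the following three families.

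**(A) Block-elliptical laws.** The law of $W$ is invariant under the product over blocks of the groups $G_C$, each acting on its own $\mathbb R^C$, where

- $G_C$ is the full orthogonal group if $|C|\ne2$;
- $G_C$ is the closed group generated by $c_i$, $c_j$ and $-I$ if $C=\{i,j\}$. It is dihedral or equal to $O(2)$.

The blocks need not be independent.

**(B) Gaussian and independent laws.** The blocks are independent, and those of size at least two are Gaussian.

**(C) Laws with one exceptional pair.** The blocks are independent. All are Gaussian or symmetric singletons, except one block $\{i,j\}$, which satisfies one of two conditions:

- $c_i$ and $c_j$ are symmetries;
- up to an affine change of each coordinate, $(X_j,X_i)=(S_1,S_1+S_2)$ with $S_1,S_2$ i.i.d.

Family (C) is not covered by the other two. An example of the first kind is the uniform law on $\{x,y\ge0,\ x+y\le1\}$, convolved with a Gaussian of the same covariance.

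**Theorem 3.2 (Classification).** *Grant Assumptions 1–3. The following are equivalent.*

1. *P-b-P is optimal for the logistic link and for the probit link.*
2. *P-b-P is optimal for every link.*
3. *The law of $X$ belongs to (A), (B) or (C).*

**Corollary 3.3.** *Grant Assumptions 1–3, with $d\ge3$ and a single block. P-b-P is optimal for the logistic and probit links if and only if $X$ is elliptical.*

Family (B) contains the independent inputs of Reyero Lobo et al. (2024). In their setting, the Bayes frontier is therefore exactly linear on each pattern, although the probabilities are not logistic. The main content of the theorem is that the list is complete.

Call a subspace $V$, with orthogonal projection $P$, *symmetric* if $I-2P$ is a symmetry. Call it *split* if $PW$ and $(I-P)W$ are independent. The key step is the following dichotomy.

**Proposition 3.4.** *Grant Assumptions 1–3. If P-b-P is optimal for the logistic and probit links, then every $V_J$ is symmetric or split.*

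Symmetric subspaces generate large orthogonal groups, while split subspaces in oblique position force Gaussianity. Theorem 3.2 follows by working out how the two mechanisms can coexist.

### 3.3 The logistic link alone

A polynomial is *radial* if it depends only on the Euclidean norm. A positive definite matrix $\Sigma$ is called *rigid* if every homogeneous polynomial $T$ of degree at least three with the following property is radial:
$$\text{for all }J,\quad (v,w)\in V_J\times V_J^\perp\mapsto T(w+v)-T(w-v)\ \text{ has degree at most one in }w.\tag{1}$$

**Theorem 3.5.** *Grant Assumptions 1 and 2, with $\Sigma$ rigid. P-b-P is optimal for the logistic link if and only if $X$ is elliptical.*

**Proposition 3.6 (Rigidity is generic).** *For $d\ge4$, Lebesgue-almost every positive definite matrix is rigid. For $d\ge5$, the non-rigid matrices lie in the zero set of a nonzero polynomial.*

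The exceptional set concerns the covariance only, and Theorem 3.5 needs no density or support condition. In particular, for categorical inputs whose numerical encoding has a rigid covariance, P-b-P is inconsistent in some logistic model.

## 4 Imputation strategies

### 4.1 Bayes optimality

An *imputation* is a measurable map $F(Z)\in\mathbb R^d$ that keeps the observed entries. It may depend on the law of $X$, but not on $(\beta_0,\beta)$. It is *affine* if its restriction $F_m$ to each pattern is affine.

We call $F$ **optimal** if $\operatorname{sign}(\beta_0+\beta^\top F(Z))$ reaches $\mathcal R^\star$ in every logistic model. Under Assumption 3, allowing a different linear classifier after imputation changes nothing. Indeed, for $\beta\neq0$, the complete pattern determines its coefficients up to a positive factor.

**Theorem 4.1.** *Grant Assumption 1.*

1. *$F$ is optimal if and only if, for every $m$, the law of $X-F_m(X_{\mathrm{obs}(m)})$ given $X_{\mathrm{obs}(m)}$ is almost surely symmetric about $0$.*
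2. *Imputation by constants $\alpha\in\mathbb R^d$ is optimal if and only if the law of $X-\alpha$ is invariant under all sign changes of its coordinates.*
3. *If $X$ has an invertible covariance, an optimal affine imputation exists if and only if $X$ belongs to (A). It is then the best affine predictor of the missing entries.*

Under Assumptions 1–3, P-b-P can thus be optimal without affine imputation being so only within (B) and (C). With a single block and $d\geq3$, the two strategies are optimal for exactly the same laws.

One may hope that a flexible nonlinear imputation does better. For analytic densities, it generically does not.

**Theorem 4.2.** *Grant Assumption 1. Suppose that $X$ has an invertible covariance and a real-analytic density $f$ vanishing at infinity. Suppose that $f$ has a unique maximizer, at which $-\nabla^2f$ is positive definite and rigid. Then an optimal imputation exists if and only if $X$ is elliptical.*

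### 4.2 A finite-sample bound

Let $X$ be elliptical and $\beta\neq0$. Since $\mathbb E[X|\beta^\top X]$ is affine, the vector $\gamma=\operatorname{Cov}(X,Y)$ satisfies
$$\gamma=\kappa\Sigma\beta,\qquad \kappa=\operatorname{Cov}(Y,\beta^\top X)/\operatorname{Var}(\beta^\top X)>0.$$
This is the observation of Brillinger (1983) and Li and Duan (1989). Note that $\gamma$ is proportional to the difference of the class means.

Given estimates $\hat\mu,\hat\gamma$ and a symmetric $\hat\Sigma$, define the LDA-type score
$$\hat s(Z)=\hat\gamma_S^\top\hat\Sigma_S^{-1}(X_S-\hat\mu_S),\qquad S=\mathrm{obs}(M).$$
Let $\hat h=\operatorname{sign}(\hat s-\hat t)$, where the single threshold $\hat t$ minimizes the empirical error on $n$ fresh incomplete observations.

**Proposition 4.3.** *Grant Assumption 1. Let $X$ be elliptical, $\beta\neq0$, and let $\psi$ be $L$-Lipschitz. Suppose that*
$$\max\Big(\|\Sigma^{-1/2}(\hat\mu-\mu)\|,\ \|\Sigma^{-1/2}(\hat\gamma-\gamma)\|,\ \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\mathrm{op}}\Big)\le\varepsilon\le\tfrac12 .$$
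*Then, conditionally on these estimates and for a universal constant $C$,*
$$\mathbb E\mathcal R(\hat h)-\mathcal R^\star\le 7L\varepsilon/\kappa+C/\sqrt n .$$

The three estimates require only pairs of jointly observed coordinates, so the number of patterns plays no role. The proposition also shows that an LDA-type rule can be consistent on logistic data.

## 5 Conclusion

Under MCAR, linear classifiers stay Bayes optimal across logistic and probit models only through conditional symmetry or independence. For correlated inputs in dimension at least three, this leaves the elliptical laws, where affine imputation is already optimal and can be learned from second moments.

We do not know whether Corollary 3.3 holds with the logistic link alone for non-rigid covariances, or whether analyticity can be removed from Theorem 4.2. Our negative results also do not quantify the excess risk.

---

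**Notations.** For functions of a random vector, "affine" and "constant" are meant almost surely. We use two elementary facts. An almost sure limit of affine functions is affine. An affine function of $\xi_J$ that is centred and uncorrelated with $\xi_J$ is zero. Appendix D is independent of the other appendices.

## A Proof of Lemma 2.1

Fix $J$ and write $\xi=\xi_J$. The score $\beta_0+\beta^\top X$ equals $\ell(\xi)+v^\top W$, where the affine function $\ell$ and the vector $v\in V_J$ are arbitrary. Let $\zeta(\xi)$ be the conditional centre of $v^\top W$. As $\psi$ is increasing, $\mathbb E[Y|\xi]$ has the same sign and the same zeros as $\ell+\zeta$. Sufficiency follows.

For necessity, fix $v$ and a countable dense set of functions $\ell$. For each of them, choose linear classifiers with summable excess risks. Almost surely on $\{\ell+\zeta\ne0\}$, they eventually agree with $\operatorname{sign}(\ell+\zeta)$. Let $\Omega$ be a set of full measure on which this holds for all the chosen $\ell$.

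Suppose that $\zeta$ is not affine on $\Omega$. Every affine dependence is a combination of minimal ones. Hence there is a minimal affinely dependent set $x_1,\dots,x_r\in\Omega$, with nonzero coefficients $a_i$, such that
$$\textstyle\sum_ia_i(1,x_i)=0,\qquad\sum_ia_i\zeta(x_i)>0 .$$
By minimality, the vectors $(\ell(x_i))_i$ fill $a^\perp$. So some $\ell$ satisfies $\ell(x_i)+\zeta(x_i)=\delta\operatorname{sign}(a_i)$ for all $i$, with $\delta>0$. A nearby $\ell$ in the dense set gives the same signs.

Consequently, some affine $\ell'$ has $\ell'(x_i)\ge0$ when $a_i>0$ and $\ell'(x_i)<0$ when $a_i<0$. As some $a_i$ is negative, $\sum_i a_i\ell'(x_i)>0$. This contradicts the affine dependence. ∎

## B (P-b-P) Proofs of Section 3

### B.1 Proof of Theorem 3.1

Sufficiency follows from the stability of Gaussian laws under conditioning and convolution (Muller et al., 2025).

For necessity, take $J=\{j\}$, $U=u_j^\top W$ and a rational $\lambda>0$. Define the continuous increasing functions
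$$L_x(t)=\psi^{-1}\big(\mathbb E[\psi(t+\lambda U)\mid\xi_J=x]\big).$$
There is a set $\Omega$ of full measure on which $x\mapsto L_x(\ell(x))$ is affine for all $\ell$ in a countable dense set. By continuity, this holds for every affine $\ell$.

Take $d+1$ points of $\Omega$ in general position in the $(d-1)$-dimensional space $V_J^\perp$, with relation $\sum_i a_i(1,x_i)=0$. All $a_i$ are nonzero, and
$$\textstyle\sum_ia_iL_{x_i}(t_i)=0\quad\text{whenever}\quad\sum_ia_it_i=0 .$$
Since $d+1\ge3$, this is Pexider's equation. Its continuous solutions are affine with a common slope. As $\Omega$ is dense, any two of its points belong to such a family. Therefore $L_x(t)=(t+\zeta(x))/s_\lambda$, with $s_\lambda>0$ and $\zeta$ affine.

Let $\epsilon$ be an independent variable with distribution function $(1+\psi)/2$. It is symmetric, and we have shown that $\epsilon+\lambda U$ given $\xi_J=x$ has the law of $s_\lambda\epsilon+\zeta(x)$. In terms of characteristic functions, for $t$ near $0$,
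$$\varphi_{U|x}(\lambda t)\,e^{-it\zeta(x)}=\varphi_\epsilon(s_\lambda t)/\varphi_\epsilon(t).$$
The right side is real, so $\zeta=\lambda\mathbb E[U|\xi_J]$. Being affine, centred and uncorrelated with $\xi_J$, this function is zero. Hence $\varphi_{U|x}$ does not depend on $x$ near $0$, and by analyticity it does not depend on $x$ anywhere. The line $\mathbb Ru_j$ is thus split.

Put $h=-\log\varphi_\epsilon\geq0$ and $g=-\log\varphi_U$ near $0$. Then $g$ is analytic, $g(t)\sim t^2/2$, and
$$h(s_\lambda t)-h(t)=g(\lambda t).$$
This excludes $s_\lambda=1$. It also excludes $s_\lambda<1$, for $h(s_\lambda^kt)$ would be nonnegative, strictly increasing in $k$, and tend to $0$. So $s_\lambda>1$, and $h(t)=\sum_{k\ge1}g(\lambda ts_\lambda^{-k})$ is analytic near $0$.

The Taylor coefficients satisfy $h_r(s_\lambda^r-1)=g_r\lambda^r$. For $r=2$, this gives $h_2>0$ and $s_\lambda^2=1+\lambda^2/(2h_2)$. For $r>2$, dividing by $\lambda^2$ and letting $\lambda\to0$ gives $h_r=0$, and then $g_r=0$. So $\epsilon$ and $U$ are Gaussian, and $\psi$ is a probit link. Every $u_j$ lies in the Gaussian subspace $\mathcal N$ of Appendix D.2, so $X$ is Gaussian. ∎

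### B.2 Expansion of the centres

Rescale the two links, in argument and value, to $\tanh t$ and $\int_0^te^{-s^2}ds$. This does not affect the criterion of Lemma 2.1. Write their Taylor series as $\sum_{k\text{ odd}}\tau_kt^k$, with $\tau_1=1$.

**Lemma B.1.** *For both links, $\tau_k\neq0$ for all odd $k$. For odd $n\ge3$ and even $p\ge2$, the ratio $\tau_n\tau_{p+1}/\tau_{n+p}$ is at most $1$ for the logistic link and exceeds $1$ for the probit link.*

*Proof.* Write $\tau_{2j+1}=(-1)^ja_j$, so that $a_0=1$. The partial fraction expansion of $\tanh$ gives $a_j=2\sum_{r\ge0}((r+\frac12)\pi)^{-2j-2}$. This sequence is log-convex, so $a_ja_l\le a_{j+l}$.

For the probit link, $a_j=1/(j!(2j+1))$. The ratio $a_{j+1}/a_j=\frac{2j+1}{(j+1)(2j+3)}$ is strictly decreasing, so $a_ja_l>a_{j+l}$ for $j,l\ge1$. ∎

Suppose that P-b-P is optimal for one of these links. Fix $J$ and $v\in V_J$, and let $U=v^\top W$, $\xi=\xi_J$ and $\nu_k=\mathbb E[U^k|\xi]$. Almost surely, the conditional law of $U$ has an exponential moment, so it is determined by the $\nu_k$.

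The function $(\lambda,z)\mapsto\lambda^{-1}\mathbb E[\psi(\lambda(U-z))|\xi]$ is even in $\lambda$ and extends smoothly to $\lambda=0$, with value $\nu_1-z$. By the implicit function theorem, the centre of $\lambda U$ has an asymptotic expansion $\sum_{k\text{ odd}}b_k\lambda^k$, with $b_1=\nu_1$.

By Lemma 2.1 and successive limits along rational $\lambda\to0$, **every $b_k$ is affine in $\xi$**. In particular $\nu_1=0$, since $U$ is centred and uncorrelated with $\xi$.

The coefficient of $\lambda^k$ in the formal identity $\sum_r\tau_r\mathbb E[(\lambda U-\sum_lb_l\lambda^l)^r|\xi]=0$ gives
$$b_k=\tau_k\nu_k-\sum_{l<k,\ l\text{ odd}}(k-l+1)\,\tau_{k-l+1}\,\nu_{k-l}\,b_l+R_k.\tag{2}$$
Here $R_k$ is a linear combination of products $b_{l_1}\cdots b_{l_r}\nu_s$ with $r\ge2$, $r+s$ odd, and indices summing to $k$. Each product has at least three factors of odd index.

Suppose that $\nu_l=0$ for all odd $l<n$, where $n$ is odd. Then (2) yields
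$$b_l=0\quad(l<n),\qquad b_n=\tau_n\nu_n,\qquad R_k\text{ involves only indices at most }k-2n.\tag{3}$$
In particular, $\nu_n$ is affine.

### B.3 Proof of Proposition 3.4

Fix $J$ and $v$ as above. If all odd $\nu_k$ vanish, then $U$ is conditionally symmetric. Otherwise, let $n\ge3$ be the first odd index with $\nu_n\neq0$. We work on the event $\{\nu_n\ne0\}$. It removes at most a hyperplane, so $\xi$ still has full support.

We prove by induction on even $p\geq0$ that
$$\nu_l\text{ is constant for }l\le p,\qquad\nu_l\text{ is affine for odd }l\le n+p .$$
The case $p=0$ follows from (3). Assume the statement for $p-2$, and apply (2) with $k=n+p$.

For $l\le p-2$, the coefficient $b_l$ is a polynomial in $\nu_1,\dots,\nu_l$, hence constant. By (3), $R_k$ is constant, since $k-2n\le p-3$. Each term of the sum with $l>n$ is a constant times $b_l$, hence affine. Therefore
$$\tau_{n+p}\,\nu_{n+p}-(p+1)\,\tau_{p+1}\tau_n\,\nu_n\nu_p$$
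is affine for both links. By Lemma B.1, the two combinations are linearly independent. So $\nu_{n+p}$ and $g=\nu_n\nu_p$ are both affine.

Since $\nu_p\ge0$, the product of the affine functions $g$ and $\nu_n$ is nonnegative on a dense set, hence everywhere. As $\nu_n\neq0$, this forces $g$ to be a multiple of $\nu_n$. Thus $\nu_p$ is constant. Finally, $\nu_{p-1}$ is affine and $|\nu_{p-1}|\le\nu_p^{(p-1)/p}$, so it is constant. This completes the induction.

In particular $\nu_n$ is a nonzero constant, and the event has probability one. All conditional moments are constant, so $U$ is independent of $\xi$.

Let $\varphi$ be the characteristic function of $W$. We have shown that each $v\in V_J$ belongs to one of the closed sets
$$\{v:\varphi(w+v)=\varphi(w-v)\ \ \forall w\perp V_J\},\qquad\{v:\varphi(w+v)=\varphi(w)\varphi(v)\ \ \forall w\perp V_J\}.$$
One of them has nonempty interior in $V_J$. As $\varphi$ is real-analytic, that set is all of $V_J$. ∎

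### B.4 Proof of Theorem 3.2

**(3) ⇒ (2) ⇒ (1).** Conditional centres vanish when $V_J$ is symmetric and are constant when $V_J$ is split. By Lemma 2.1, it suffices to check that every $V_J$ is of one of these types.

In (A), every $V_J$ is symmetric by Corollary D.2. In (B), every $V_J$ is split. In (C), the subspace $V_{J\setminus\{i,j\}}$ is both symmetric and split, so we only need to consider $V_{J\cap\{i,j\}}$. The plane $V_{\{i,j\}}$ is split. For a pair of the first kind, both lines are symmetric. For a pair of the second kind, $\mathbb Ru_i$ is split and $c_j$ exchanges $S_1$ and $S_2$.

**(1) ⇒ (3).** By Proposition 3.4, every $V_J$ is symmetric or split. If all are symmetric, Corollary D.2 gives (A). Otherwise, choose $J_0$ minimal for inclusion such that $V_0=V_{J_0}$ is not symmetric. Then $V_0$ is split, and $P_{J_0}W$ is not centrally symmetric. We use the *atoms* of Appendix D.2.

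*Step 1: $V_0$ is an atom of dimension one or two.* The set $J_0$ is connected, since otherwise $c_{J_0}$ would be a product of symmetries. Lemma D.1 and minimality then give $|J_0|\le2$. If $V_0$ is a line, it is an atom.

Let $J_0=\{i,j\}$. The symmetry $c_ic_j$ rotates $V_0$ by an angle that is not a multiple of $\pi$. The angle is not an odd multiple of $\pi/2$ either, since the square would then be $c_{J_0}$. If $V_0$ contained a split line, its image would be a second split line, neither parallel nor orthogonal to the first. By Lemma D.3, both would lie in $\mathcal N$, making $P_{J_0}W$ Gaussian. This is impossible, so $V_0$ is an atom.

*Step 2: the other directions.* For $J\supset J_0$, the subspace $V_J$ is not symmetric, so it is split. Hence the lines
$$L_l=V_{J_0\cup\{l\}}\cap V_0^\perp,\qquad l\notin J_0,$$
are split. They are linearly independent and span $V_0^\perp$. Each one either lies in $\mathcal N$ or is an atom orthogonal to all the others.

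If $u_l\perp V_0$, then $\mathbb Ru_l=L_l$ is split. This holds for every minimal choice of $J_0$, so
$$\text{if }\mathbb Ru_k\text{ is not symmetric, every }\mathbb Ru_l\text{ orthogonal to it is split.}\tag{4}$$

Now let $l\notin J_0$ with $u_l\not\perp V_0$. By Lemma D.3, $\mathbb Ru_l$ is not split, so $c_l$ is a symmetry. Then $c_lV_0$ is an atom different from $V_0$, hence orthogonal to it. A plane always shares a line with its mirror image. So $V_0$ is a line, $L_l=c_lV_0$, and $u_l$ makes an angle $\pi/4$ with $V_0$.

*Step 3: the case where $u_l\perp V_0$ for all $l\notin J_0$.* Then $J_0$ is a block. By Step 2, the blocks are independent, and those other than $J_0$ are Gaussian or singletons. If $|J_0|=1$, we obtain (B).

If $J_0=\{i,j\}$, then $c_i$ and $c_j$ are symmetries by minimality. The line $\mathbb Ru_i$ is not split by Step 1, so all singleton blocks are symmetric by (4). We obtain (C).

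*Step 4: the case where $J_0=\{i\}$ and $u_j\not\perp u_i$ for some $j\neq i$.* Put $z_0=u_i$ and $z_j=c_jz_0$, so that $u_j$ is proportional to $z_0-z_j$.

Suppose that a second index $l$ has the same property. Then $z_0,z_j,z_l$ are orthonormal, and each spans an atom. The projection of $z_0$ onto $V_{\{j,l\}}=\operatorname{span}(z_0-z_j,z_0-z_l)$ has squared norm $2/3$. By Lemma D.3, this plane is not split. It is not symmetric either, since $z_0^\top c_{\{j,l\}}z_0=-1/3$, whereas two atoms are equal or orthogonal. This contradiction shows that $j$ is unique.

Each other $u_l$ therefore spans $L_l$ and is orthogonal to $z_0$ and $z_j$. So $\{i,j\}$ is a block, the blocks are independent, and the other ones are Gaussian or singletons. As $\mathbb Ru_j$ is not split, the singletons are symmetric by (4).

The variables $S_1=z_j^\top W$ and $S_2=z_0^\top W$ are i.i.d. We have $X_j-\mu_j=(\Sigma^{1/2}e_j)^\top W$, and $\Sigma^{1/2}e_j$ lies in $V_{\{i,j\}}$ and is orthogonal to $u_i$. Hence $X_j-\mu_j$ is proportional to $S_1$. Likewise, $X_i-\mu_i$ is proportional to $S_1+S_2$. We obtain (C). ∎

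Corollary 3.3 follows: with a single block of size at least three, (A) is the elliptical family, (B) is the Gaussian family, and (C) is empty.

### B.5 Proof of Theorem 3.5

If $X$ is elliptical, all conditional centres vanish and Lemma 2.1 applies.

Conversely, let $T_k(\theta)=\mathbb E(\theta^\top W)^k$. Suppose that some odd conditional moment $\nu_n$ is nonzero, and choose $n$ minimal over all $J$ and $v\in V_J$. By Section B.2, $n\ge3$ and $\nu_n$ is affine.

For $k\in\{n,n+1\}$, every $J$, $v\in V_J$ and $w\perp V_J$, minimality gives
$$T_k(w+v)-T_k(w-v)=2\binom kn\mathbb E\big[(v^\top W)^n(w^\top W)^{k-n}\big].$$
So $T_n$ and $T_{n+1}$ satisfy (1), and they are radial. The left side therefore vanishes. Thus $\nu_n$ is centred and uncorrelated with $\xi_J$, so it is zero, a contradiction.

All odd conditional moments vanish, so every $T_k$ satisfies (1). Hence all $T_k$ are radial, the cases $k\le2$ being immediate. As $W$ is determined by its moments, its law is orthogonally invariant. ∎

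### B.6 Proof of Proposition 3.6

Use the coordinates $t=\Sigma^{-1/2}\theta$ and $y=\Sigma t$, and put $Q=\|\theta\|^2=t^\top\Sigma t$. Let $\partial_a=\partial/\partial t_a$ and $D_j=\partial/\partial y_j$. These are the derivatives along $w_a=\Sigma^{1/2}e_a$ and along $\Sigma^{-1/2}e_j$.

Let $T$ be homogeneous of degree $k$ and satisfy (1). Since $w_a\perp V_J$ for $a\notin J$,
$$\partial_a\partial_bT\text{ is invariant under }c_J\text{ whenever }a,b\notin J.\tag{5}$$

**Degrees $k\ge5$.** Assume that $\Sigma$ and $\Sigma^{-1}$ have no zero entry. If $d=4$, assume also that the angles between the $u_j$ are irrational multiples of $\pi$. Rescaling the variables changes the family $(V_J)$ by an orthogonal map, so we may take $\Sigma_{aa}=1$.

Let $a,b\notin\{i,j\}$. By (5), $\partial_a\partial_bT$ is invariant under all rotations of $V_{\{i,j\}}$. For $d\ge5$, this follows from Lemma D.1 applied to $[d]\setminus\{a,b\}$. For $d=4$, it follows from the density of the powers of $c_ic_j$.

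These rotations are generated by $t_iD_j-t_jD_i$, which commutes with $\partial_a$ and $\partial_b$. Setting $G_j=D_jT$, we obtain
$$t_iG_j-t_jG_i\ \text{ has total degree at most one in }(t_a)_{a\notin\{i,j\}}.\tag{6}$$

By (6), a monomial of $G_i$ not involving $t_i$ would have degree at least $k-2$ in every $t_j$, $j\ne i$. This is impossible, since $(d-1)(k-2)>k-1$. So $G_i=t_iR_i$, with $R_i$ of degree $k-2$. Again by (6), a monomial $t^\alpha$ has the same coefficient in $R_i$ and $R_j$ whenever $\alpha_i+\alpha_j\le k-4$. There are two cases.

- If $\alpha_l\ge k-3$ for some $l$, this inequality holds for all pairs avoiding $l$.
- Otherwise, let $j$ minimize $\alpha_j$. The inequality holds for every $i\neq j$. This is clear if $\alpha_j=0$. If $\alpha_j\geq1$, the remaining $d-2\ge2$ exponents sum to at least two.

It follows that $R_i=R+t_i^{k-3}\ell_i$ for a common polynomial $R$ and linear forms $\ell_i$. Since $\mathrm dQ=2\sum_jt_j\,\mathrm dy_j$,
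$$\mathrm dT=\tfrac12R\,\mathrm dQ+\sum_ig_i\,\mathrm dy_i,\qquad g_i=t_i^{k-2}\ell_i .$$
Taking the exterior derivative and multiplying by $\mathrm dQ$ gives
$$\sum_i\omega_i=0,\qquad\omega_i=\mathrm dQ\wedge \mathrm dy_i\wedge \mathrm dg_i .$$
The coefficients of $\omega_i$ have degree $k-1$ and are divisible by $t_i^{k-3}$. To be cancelled, each of their monomials must also be divisible by $t_j^{k-3}$ for some $j\ne i$. As $k\geq5$, none of them is divisible by $t_i^{k-2}$.

Let $r$ be the coefficient of $t_i$ in $\ell_i$. The coefficients of $\mathrm dQ\wedge \mathrm dy_i=2\sum_{j\ne i}t_j\,\mathrm dy_j\wedge \mathrm dy_i$ do not involve $t_i$. So the vanishing of the terms of $\omega_i$ divisible by $t_i^{k-2}$ reads
$$\mathrm dQ\wedge \mathrm dy_i\wedge \mathrm d\big((k-2)rt_i+\ell_i\big)=0 .$$
This forces $(k-2)rt_i+\ell_i$ to be proportional to $y_i$, hence equal to $(k-1)ry_i$. Substituting,
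$$\omega_i=r(k-1)(k-2)\,t_i^{k-3}(y_i-t_i)\ \mathrm dQ\wedge \mathrm dy_i\wedge \mathrm dt_i .$$

As $t_i$ is not proportional to $y_i$, the form $\mathrm dQ\wedge \mathrm dy_i\wedge \mathrm dt_i$ has a nonzero coefficient $\Lambda=\sum_{j\ne i}\Lambda_jt_j$. If $r\ne0$, the cancellation requirement shows that $(y_i-t_i)\Lambda$ contains only squares $t_j^2$. This means
$$\Lambda_j/\Sigma_{ij}=-\Lambda_l/\Sigma_{il}\quad\text{for all distinct }j,l\ne i.$$
With at least three such indices, we get $\Lambda=0$, a contradiction. Hence $r=0$ and $\ell_i=0$. So $\mathrm dT=\frac12R\,\mathrm dQ$, and $T$ is radial.

**Degrees $3$ and $4$.** In the coordinates $t$, condition (1) is a finite linear system for the coefficients of $T$, with entries rational in $\Sigma$. Radial polynomials always solve it. It suffices to find one $\Sigma$ with no other solution, since the system then has maximal rank outside a proper algebraic set.

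Take $\Sigma$ tridiagonal, with unit diagonal and $\Sigma_{a,a+1}=\rho\in(0,\frac12)$. Its inverse has no zero entry. Let $T_{a_1\dots a_k}$ be the symmetric tensor of $T$ in the coordinates $t$. In (1), the term linear in $v$ must vanish. By polarization, for $a_1,\dots,a_{k-1}\in S$ and any index $e$,
$$T_{a_1\dots a_{k-1}e}=\sum_{x\in S}(\Sigma_S^{-1}\Sigma_{S,e})_x\,T_{a_1\dots a_{k-1}x}.\tag{7}$$

Let $k=3$ and $\alpha_a=T_{aaa}$. By (7), $T_{aab}=\alpha_a\Sigma_{ab}$. If $|a-b|\ge2$, then (7) with $S=\{a,b\}$ gives $T_{abe}=0$. So all entries with three distinct indices vanish.

For consecutive indices $a,b,e$, in either direction, (7) with $S=\{a,b\}$ now gives $\alpha_b=\rho\alpha_a$. Thus $\alpha_2=\rho\alpha_3=\rho^2\alpha_2$. It follows that all $\alpha_a$ vanish, and $T=0$.

Let $k=4$. By (5) and Lemma D.1, the quadratic form $\partial_a^2T$ is invariant under the orthogonal group of $w_a^\perp$. Hence
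$$T_{aabe}=p_a\Sigma_{be}+q_a\Sigma_{ab}\Sigma_{ae}$$
for some scalars $p_a,q_a$. The symmetry of $T_{aabb}$ gives $p_a-p_b+(q_a-q_b)\Sigma_{ab}^2=0$. The pairs with $|a-b|\ge2$ connect $[d]$, so $p_a=p$ for all $a$. Consecutive pairs then give $q_a=q$ for all $a$. Subtracting a multiple of $Q^2$, we may assume $p=0$.

Now (7) with $S=\{1,3,4\}$ gives $T_{1234}=0$. With $S=\{1,2,3\}$, it gives $T_{1234}=-q\rho^4/(1-2\rho^2)$. So $q=0$, and all entries with a repeated index vanish. By (7), $T=0$.

The matrices excluded in this proof lie in a proper algebraic set when $d\geq5$, and in a countable union of such sets when $d=4$. ∎

## C (Imputation) Proofs of Section 4

### C.1 Proof of Theorem 4.1

**Item 1.** Fix $m$ and an observed value $x$. Put $D=X-F_m(x)$ and $t=\beta_0+\beta^\top F_m(x)$. Then $\mathbb E[Y|x]=\mathbb E[\tanh(t+\beta^\top D)|x]$. If $D$ is conditionally symmetric, this has the sign of $t$, so $F$ is optimal.

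Conversely, suppose that $F$ is optimal. For almost every $x$,
$$t\,\mathbb E[\tanh(t+\beta^\top D)|x]\ge0$$
for all rational coefficients, hence for all $(t,\beta)$ by continuity. Let $t\to0$ from both sides. Under the conditional law, every $U=\beta^\top D$ then satisfies $\mathbb E\tanh(\lambda U)=0$ for all $\lambda>0$.

Define a finite signed measure and a function by
$$\pi(A)=\mathbb E\big[\operatorname{sign}(U)\mathbf 1_{U\ne0,\ \log|U|\in A}\big],\qquad g(s)=\tanh(2e^s)-\tanh(e^s).$$
Then $\int g(s+r)\,\pi(dr)=0$ for all $s$. The function $g$ is positive and decays exponentially, so its Fourier transform is analytic and has only isolated zeros. The Fourier transform of $\pi$ therefore vanishes, and $U$ is symmetric. As $\beta$ is arbitrary, $D$ is symmetric.

**Item 2.** By item 1, optimality means that the law of $X-\alpha$ is unchanged when the missing coordinates change sign, for every pattern.

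**Item 3.** If $F$ is optimal, item 1 gives $F_m=\mathbb E[X|X_{\mathrm{obs}(m)}]$. If $F_m$ is also affine, it is the best affine predictor $\mu+\Sigma^{1/2}\xi_J$, where $J$ is the missing set. For this imputation, the condition of item 1 says exactly that every $V_J$ is symmetric. Corollary D.2 concludes. ∎

### C.2 Proof of Theorem 4.2

Sufficiency follows from Theorem 4.1. For necessity, place the maximizer at $0$ and let $A=-\nabla^2f(0)$.

A nonzero analytic density is positive almost everywhere. By Theorem 4.1, for every $S\subset[d]$ and almost every $x_S$, the section $f(x_S,\cdot)$ is centrally symmetric. Taking $S=\emptyset$ shows that $f$ is even.

For $x_S$ near $0$, all maximizers of the section lie in a small ball on which $f$ is strictly concave. The maximizer is therefore unique, and it is analytic in $x_S$ by the implicit function theorem. It must be the centre of symmetry. By continuity, the symmetry holds for all $x_S$ near $0$.

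View $f$ as a function of $\theta=A^{1/2}x$, and build the subspaces $V_S$ from the matrix $A$. The missing directions span $V_S^\perp$. Thus, for small $v\in V_S$ and all $w\perp V_S$,
$$f(v+\chi(v)+w)=f(v+\chi(v)-w),\tag{8}$$
where $\chi(v)\in V_S^\perp$ is analytic and $\chi(0)=0$.

Suppose that the Taylor series of $f$ has a first non-radial term $T$, of degree $k$. Then $k\ge4$ is even, and
$$f(\theta)=g(\|\theta\|^2)+T(\theta)+O(\|\theta\|^{k+1})$$
for a polynomial $g$ with $g'(0)=-\frac12$. The gradient of $f$ along $V_S^\perp$ vanishes at $v+\chi(v)$, which gives $\chi(v)=O(\|v\|^{k-1})$. Let $\chi_{k-1}$ be its term of degree $k-1$. The terms of degree $k$ in (8) give
$$T(v+w)-T(v-w)=2\chi_{k-1}(v)^\top w .$$
Since $T$ is even and $S$ is arbitrary, $T$ satisfies (1). It is then radial, a contradiction.

So $f$ is radial in $\theta$ near $0$, and everywhere by analyticity. Hence $X$ is elliptical. ∎

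### C.3 Proof of Proposition 4.3

Let $s$ be the score built from the true parameters, and let $t^\star=-\kappa(\beta_0+\beta^\top\mu)$. If $F$ is the best affine predictor, then $s-t^\star=\kappa(\beta_0+\beta^\top F(Z))$. By conditional symmetry, $\mathbb E[Y|Z]$ has the sign of $s-t^\star$ and modulus at most $L|s-t^\star|/\kappa$.

When $\hat s-t^\star$ and $s-t^\star$ have different signs, $|s-t^\star|\le|\hat s-s|$. Therefore
$$\mathcal R(\operatorname{sign}(\hat s-t^\star))-\mathcal R^\star\le(L/\kappa)\,\mathbb E|\hat s-s| .$$

The three error bounds pass to every subset $S$ of coordinates. Put
$$B=\Sigma_S^{-1/2}\hat\Sigma_S\Sigma_S^{-1/2},\qquad g=\Sigma_S^{-1/2}\gamma_S,\qquad\hat g=\Sigma_S^{-1/2}\hat\gamma_S.$$
We have $\|B^{-1}\|_{\mathrm{op}}\le2$, and $\|g\|\le1$ because $\operatorname{Var}Y\le1$. Hence $\|B^{-1}\hat g-g\|\le4\varepsilon$ and $\|B^{-1}\hat g\|\le3$. As $\Sigma_S^{-1/2}(X_S-\mu_S)$ is centred with identity covariance, $\mathbb E|\hat s-s|\le4\varepsilon+3\varepsilon$ on each pattern.

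Finally, thresholds of a fixed score form a class of VC dimension one. Empirical risk minimization over this class adds at most $C/\sqrt n$ in expectation. ∎

## D Technical results

### D.1 Groups generated by the patterns

Eaton and Perlman (1977) study when reflections generate the orthogonal group. Here the additional maps $c_{\{i,j\}}$ rule out the finite reflection groups.

**Lemma D.1.** *Let $J$ be connected, with $|J|\ge3$. A closed subgroup $\mathcal G$ of $O(d)$ containing $c_I$ for all $I\subset J$ with $|I|\le2$ contains the orthogonal group $O(V_J)$.*

*Proof.* All these generators fix $V_J^\perp$, so we work in $V_J$.

First let $J=\{1,2,3\}$, with $2$ adjacent to $1$ and $3$. Let $\mathcal G'\subset SO(3)$ be the image of the group under $g\mapsto\det(g)g$. It contains the half-turns about each $u_i$ and about each normal $n_{ij}$ to $V_{\{i,j\}}$. A proper closed subgroup of $SO(3)$ either preserves a line, or is tetrahedral, octahedral or icosahedral.

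If $\mathcal G'$ preserves a line, each $u_i$ is parallel or orthogonal to it. As the $u_i$ form a basis, one of them is then orthogonal to the other two. This contradicts connectedness.

Suppose that $\mathcal G'$ is polyhedral, and let $i,j$ be adjacent. The rotations about $n_{ij}$ include the half-turn and also $c_ic_j$, which is neither the identity nor a half-turn. They thus form a cyclic group of even order at least four. So $\mathcal G'$ is octahedral, $n_{ij}$ is a fourfold axis, and $|u_i^\top u_j|=1/\sqrt2$.

The distinct fourfold axes $n_{12}$ and $n_{23}$ are orthogonal. Hence $u_1^\top u_3=(u_1^\top u_2)(u_2^\top u_3)=\pm\frac12$. But this inner product must be $0$ or $\pm1/\sqrt2$, a contradiction.

So $\mathcal G'=SO(3)$. Every rotation is a square, so $\mathcal G$ contains $SO(3)$. It also contains a reflection, hence all of $O(3)$.

For larger $J$, add adjacent indices one at a time. Suppose that $\mathcal G\supset O(V)$, and that $u_j$ is neither in $V$ nor orthogonal to it. Let $V'=V+\mathbb Ru_j$. The Lie algebra of $\mathcal G\cap O(V')$ contains $\mathfrak{so}(V)$ and the different subalgebra $\mathfrak{so}(c_jV)$. The quotient $\mathfrak{so}(V')/\mathfrak{so}(V)\simeq V$ is irreducible under $O(V)$. So this Lie algebra is $\mathfrak{so}(V')$, and $\mathcal G\supset O(V')$. ∎

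**Corollary D.2.** *All $V_J$ are symmetric if and only if $X$ belongs to (A).*

*Proof.* The symmetries form a closed group. Necessity follows from Lemma D.1 for blocks of size at least three, and is immediate for smaller blocks. Conversely, $c_J=\prod_Cc_{J\cap C}$, and $c_{J\cap C}\in G_C$. ∎

### D.2 Split subspaces

Grant Assumption 2. Let $H(\theta)$ be the Hessian of $\log\mathbb Ee^{\theta^\top W}$ on a small ball around $0$, so that $H(0)=I$.

A subspace with projection $P$ is split if and only if it is invariant under every $H(\theta)$. In that case, $PH(\theta)$ depends only on $P\theta$. Sums, intersections and orthogonal complements of split subspaces are therefore split. The projections of $W$ onto pairwise orthogonal split subspaces are mutually independent.

Let
$$\mathcal N=\{b:H(\theta)b=b\text{ for all }\theta\}.$$
This subspace is split, and the projection of $W$ onto it is Gaussian. Projections onto split subspaces commute with $H$, so they preserve $\mathcal N$ and $\mathcal N^\perp$.

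An *atom* is a minimal nonzero split subspace onto which $W$ has a non-Gaussian projection. Symmetries map atoms to atoms. A split line is either an atom or contained in $\mathcal N$. The next lemma is a form of the Darmois–Skitovich argument.

**Lemma D.3.** *If $V_0$ is an atom and $V$ is split, then $V_0\subset V$ or $V_0\perp V$.*

*Proof.* Let $P$ and $P'$ be the projections onto $V_0$ and $V$. We have $V_0=(V_0\cap\mathcal N)\oplus(V_0\cap\mathcal N^\perp)$, and both summands are split. Hence $V_0\subset\mathcal N^\perp$.

The matrix $B=(I-P)P'P$ commutes with $H(\theta)$. Now $BH(\theta)$ depends only on $P\theta$, while $H(\theta)B$ depends only on $(I-P)\theta$. Both are thus constant and equal to $B$. So the range of $B$ lies in $\mathcal N$.

This range also lies in $\mathcal N^\perp$, since $V_0\subset\mathcal N^\perp$. Hence $B=0$, and $P$ and $P'$ commute. Then $V_0=(V_0\cap V)\oplus(V_0\cap V^\perp)$, and minimality concludes. ∎
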